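# Generalized Q-learning: Lower Bounds for Nonexpansive Targets with Unlimited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Many variants of Q-learning counter overestimation by computing the bootstrap target from $N$ estimators and their $K$ latest iterates. Lan et al. (2020) proved convergence for every such target that is nonexpansive in the maximum norm and equals the usual maximum when all estimates agree. We ask whether any of these targets reduces the worst-case number of samples per state-action pair needed for accuracy $\varepsilon$. We assume synchronous updates with fresh samples, step-sizes independent of the samples, and an output that is nonexpansive in the iterates. With $H=1/(1-\gamma)$, we 1) construct a coupling which shows that a nonexpansive target can respond to a small action gap only by relying on old information; 2) prove a lower bound of $\widetilde\Omega(\sigma^2H^3/\varepsilon^2)$ on a class of MDPs with Gaussian reward noise of variance at most $\sigma^2$, where a model-based estimator needs only $\widetilde O(\sigma^2H^2/\varepsilon^2)$; and 3) prove a lower bound of $\widetilde\Omega(H^4/\varepsilon^2)$ for deterministic rewards in $[0,1]$ and step-sizes shared by all states. The last bound holds in the worst case over initializations and, for monotone targets, from every initialization shared by all states. Both bounds hold for all $N$ and $K$, use polynomially many states, and are tight up to logarithmic factors.

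## 1 Introduction

Q-learning (Watkins, 1989) bootstraps from a maximum of noisy estimates, and so it tends to overestimate. A common remedy is to compute the target from more estimates. Ensemble and Averaged Q-learning take a mean over estimators or over past iterates (Anschel et al., 2017). Maxmin Q-learning takes a minimum over estimators (Lan et al., 2020). For tied actions with uniform errors, Lan et al. showed that the number of estimators moves the bias from positive to negative. They also introduced Generalized Q-learning, whose target is a function $G$ of $N$ estimators and $K$ iterates of each. Their convergence theorem requires only that $G$ be nonexpansive and agree with the maximum on identical estimates.

Overestimation has a known cost in samples. With rewards in $[0,1]$, the minimax number of samples per state-action pair is $\widetilde\Theta(H^3/\varepsilon^2)$ (Azar et al., 2013), and variance-reduced Q-learning attains it (Wainwright, 2019). Li et al. (2024) proved that ordinary Q-learning needs $\widetilde\Theta(H^4/\varepsilon^2)$ and traced the extra factor to overestimation; see also Chen et al. (2026). Related lower bounds treat agents that average their tables intermittently (Salgia & Chi, 2024) and asynchronous updates (Peng, 2026). These results concern the ordinary maximum target, and leave open whether a better $G$ recovers the lost factor.

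Memory is what makes this question difficult. The larger of two normal means has no unbiased estimator (Blumenthal & Cohen, 1968). However, a target that remembers the whole run can make the bias at one state as small as the statistical error of all the data. A nonlinear target can also adapt its averaging window, or evaluate different actions at different times. A lower bound on the bias of a single update is therefore not enough.

In this paper, we show that nonexpansiveness itself costs a factor of $H$, for synchronous updates with fresh samples and sample-independent step-sizes. An algorithm must either overestimate on an MDP where all actions are tied, or underestimate on one where they are nearly tied. We prove this first for Gaussian rewards, where the algorithm may differ from state to state. We then prove it for deterministic bounded rewards, with step-sizes shared by all states and under either of two initialization conditions. The second result extends the lower bound of Li et al. from one target to all targets of Generalized Q-learning. It uses polynomially many states, where their example has four.

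Our argument draws on three earlier ideas. Comparing a point mass with a symmetric mixture is standard in the estimation of absolute values (Lepski et al., 1999; Cai & Low, 2011). Our coupling is the innovation representation of filtering theory (Liptser & Shiryaev, 2001), applied to the samples from newest to oldest. Passing a coupling through a sequence of nonexpansive maps is also the basis of privacy amplification by iteration (Feldman et al., 2018).

## 2 Problem Setting

We consider a finite MDP with state space $\mathcal S$, a set $\mathcal A$ of $M\ge2$ actions, and discount factor $\gamma$. Throughout, $H=1/(1-\gamma)\ge 8$. The optimal values are $Q^*_{sa}$ and $V^*_s=\max_aQ^*_{sa}$. The symbols $c,c',C$ denote positive universal constants.

At each iteration $t=1,\dots,T$, every pair $(s,a)$ receives an independent sample $(R_{sa}(t),S_{sa}(t))$ of its reward and next state. Generalized Q-learning updates its estimators $i=1,\dots,N$ by

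$$
\begin{aligned}
Y_{sa}(t)&=R_{sa}(t)+\gamma V_{S_{sa}(t)}(t-1),\\
Q^i_{sa}(t)&=\big(1-\alpha^i_{sa}(t)\big)Q^i_{sa}(t-1)+\alpha^i_{sa}(t)\,Y_{sa}(t),\\
V_s(t)&=G_t\big((Q^i_{sa}(u))_{a\in\mathcal A,\ i\le N,\ 0\le u\le t}\big).
\end{aligned}\tag{1}
$$

Lan et al. use a fixed function of the last $K$ iterates. We let it vary with $t$ and see the entire history, which also covers target networks and mini-batches. Zero step-sizes allow the samples to be divided among the estimators.

**Assumption 1 (Conditions on $G$).**

(i) For $t<T$, if $Q^i_a(u)=q_a$ for all $a,i,u$, then $G_t(Q)=\max_a q_a$.

(ii) For $t\le T$ and all $Q,Q'$, we have $|G_t(Q)-G_t(Q')|\le\|Q-Q'\|_\infty$.

These are the two conditions of Lan et al. We call the target *monotone* if $G_t$ is nondecreasing in each argument for $t<T$.

The function $G_T$ enters no update, and we use it to define the output $\widehat V_s=V_s(T)$. For example, we can take $\widehat V_s=\max_a\widehat Q_{sa}$, where $\widehat Q$ is one estimator, the minimum of the estimators, or an average over estimators and time. A lower bound on $|\widehat V_s-V^*_s|$ is then also a lower bound on $\|\widehat Q-Q^*\|_\infty$.

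**Assumption 2 (Conditions on the step-sizes and initialization).** All step-sizes lie in $[0,1]$. The step-sizes, the functions $G_t$ and the initial values are chosen, possibly at random, independently of the samples. They may depend on $\mathcal S,\mathcal A,\gamma,T$ and the noise level. They do not depend on the mean rewards or the transition probabilities, except as stated in Theorem 2(a).

We impose no summability condition on the step-sizes. Since an algorithm may idle, a lower bound for $T$ iterations also applies to shorter runs. The model excludes the replay of stored transitions. It also excludes Double Q-learning (van Hasselt, 2010), whose target violates Assumption 1(ii).

The following observation removes $N$, $K$ and the step-sizes from the analysis.

**Lemma 1.** *Under Assumptions 1(ii) and 2, fix the random choices of the algorithm. Then*

$$V_s(t)=\Phi_{s,t}\big((Y_{sa}(u))_{a\in\mathcal A,\ 1\le u\le t}\big)$$

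*for a function $\Phi_{s,t}$ that is nonexpansive in the maximum norm. This function is determined by $G_t$ and by the step-sizes and initial values at $s$. It is nondecreasing if $G_t$ is.*

**Proof.** Each $Q^i_{sa}(u)$ is a fixed convex combination of its initial value and $Y_{sa}(1),\dots,Y_{sa}(u)$. The map from targets to iterates is therefore nondecreasing and nonexpansive. Compose it with $G_t$. ∎

## 3 Understanding when Memory Helps and Hurts

Give one action the label $\chi_a=+1$, another the label $\chi_a=-1$, and any others the label $\chi_a=0$. Consider a state where action $a$ has reward $\mathcal N(\chi_a\omega\delta,\sigma^2)$, for an unknown sign $\omega$. This state is worth $\delta$ more than one with tied actions. To notice the difference, a target should average about $\sigma^2/\delta^2$ samples, so memory helps.

Now place $n$ such states in a chain. Each old target contains an old estimate of the next state's value, so averaging delays the flow of information along the chain. In $T$ iterations, each state can afford a window of about $T/n$. Gaps below $\sigma\sqrt{n/T}$ should then go unnoticed, and they add up to $\sigma n^{3/2}/\sqrt T$.

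This reasoning is only a heuristic, because a nonlinear $G$ has no definite window. We replace it with a statement about the samples alone.

**Lemma 2.** *Let $\theta>0$, $t\ge1$ and $L\ge3$. There is a joint distribution of a uniform sign $\omega$ and two arrays $\xi,\xi'$, indexed by $a\in\mathcal A$ and $1\le u\le t$, with the following properties.*

*(i) The entries of $\xi$ are independent $\mathcal N(0,1)$ variables.*

*(ii) Given $\omega$, the entries of $\xi'$ are independent, with $\xi'_{a,u}\sim\mathcal N(\chi_a\omega\theta,1)$.*

*(iii) With probability at least $1-4te^{-L}$,*

$$|\xi'_{a,u}-\xi_{a,u}|\le3\theta^2\sqrt{L\,(t-u+1)}\qquad\text{for all }a,u.$$

The proof is in Appendix A. The obvious coupling would move each sample of the two signed actions by $\theta$. Lemma 2 moves recent samples by only about $\theta^2$, and the displacement grows as the square root of the age. These displacements combine along a chain through the Cauchy–Schwarz inequality

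$$\sqrt{(h-1)(u-1)}+\sqrt{t-u+1}\le\sqrt{ht},\qquad h\ge1,\quad 1\le u\le t.\tag{2}$$

The coupling depends on the time $t$ at which the value of the state is read. Our MDPs therefore contain many copies of each state, which lets us use different couplings at different times.

## 4 Generalized Q-learning under Reward Noise

In this section, we isolate the effect of reward variance. Let $\mathcal C_\sigma$ be the class of finite MDPs with two properties. Rewards are Gaussian, with mean in $[-1,1]$ and variance in $[0,\sigma^2]$. For each $(s,a)$, all possible next states have the same optimal value. In particular, deterministic transitions satisfy the second property.

**Theorem 1.** *Let $\sigma>0$ and $T\ge\max\{1,\sigma^2H\}$. There is a set of at most $(HMT)^2$ states, with a distinguished state $s$, for which the following holds. For every algorithm satisfying Assumptions 1(ii) and 2, even with a different $G_t$ at each state, there are MDPs $\mathcal M_0,\mathcal M_1\in\mathcal C_\sigma$ on this set such that all actions are tied in $\mathcal M_0$ and*

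$$\Pr_{\mathcal M_0}\big(\widehat V_s\ge V^*_s+\varepsilon_T\big)+\Pr_{\mathcal M_1}\big(\widehat V_s\le V^*_s-\varepsilon_T\big)\ge\frac45,
\qquad \varepsilon_T=\frac{c\,\sigma H^{3/2}}{\sqrt{T\ln(HMT)}}.$$

The proof is in Appendix A. One of the two errors has probability at least $2/5$. Tuning $G$ to be accurate at ties therefore forces underestimation near ties.

The next proposition gives two standard upper bounds for comparison. The first uses phased Q-learning (Kearns & Singh, 1999).

**Proposition 1.** *Let $0<\varepsilon\le\min\{1,\sigma\}$ and $0<p<1$. On $\mathcal C_\sigma$, the bound $\|\widehat Q-Q^*\|_\infty\le\varepsilon$ is attained with probability at least $1-p$*

*(i) by an algorithm satisfying Assumptions 1 and 2, with $T=J\ell$, where $J=\lceil H\ln(2H/\varepsilon)\rceil$ and $\ell=\lceil8\sigma^2H^2\varepsilon^{-2}\ln(2|\mathcal S|MJ/p)\rceil$;*

*(ii) by solving the empirical MDP, with $T=\lceil2\sigma^2H^2\varepsilon^{-2}\ln(2|\mathcal S|M/p)\rceil$.*

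For small $\varepsilon$, the best sample complexity of a nonexpansive target on $\mathcal C_\sigma$ is thus $\widetilde\Theta(\sigma^2H^3/\varepsilon^2)$. Up to logarithms, this is $H$ times what the model-based estimator needs.

## 5 Sample Complexity Analysis with Bounded Rewards

We now turn to the setting of Li et al. (2024), where rewards are deterministic and lie in $[0,1]$. All noise must then come from the transitions.

**Theorem 2.** *Let $T\ge H^2$. There are MDPs $\mathcal M_0,\mathcal M_1$ on a common set of at most $CT^4$ states, with the same absorbing states and the same deterministic rewards in $[0,1]$, such that all actions are tied in $\mathcal M_0$ and the following holds. Consider an algorithm satisfying Assumptions 1 and 2 whose step-sizes $\alpha^i_{sa}(t)$ do not depend on $s$. Suppose that either*

*(a) all non-absorbing states start from the same array $(q^i_a)$, with entries in $[0,H]$, and the absorbing states start from their true values; or*

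*(b) the target is monotone and all states start from the same array $(q^i_a)$.*

*Then there is a state $s$ such that*

$$\Pr_{\mathcal M_0}\big(\widehat V_s\ge V^*_s+\varepsilon_T\big)+\Pr_{\mathcal M_1}\big(\widehat V_s\le V^*_s-\varepsilon_T\big)\ge\frac45,
\qquad \varepsilon_T=\frac{c\,H^{2}}{\sqrt{T\ln T}}.$$

The proof is in Appendix B. The two MDPs do not depend on the algorithm. In both, the state carries a position that follows a random walk with steps of order $\sqrt H$, and the final position determines the value of an absorbing state. The steps of the walk play the role of the reward noise in Theorem 1.

**Corollary 1.** *Let $0<\varepsilon\le1$, with $H/\varepsilon$ larger than a universal constant. Consider an algorithm satisfying Assumptions 1 and 2, with step-sizes that do not depend on the state. Suppose that after $T$ iterations it achieves $\|\widehat V-V^*\|_\infty<\varepsilon$ with probability at least $2/3$, from every initialization in $[0,H]$, on every MDP with deterministic rewards in $[0,1]$ and at most $C(H/\varepsilon)^{16}$ states. Then*

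$$T\ge\frac{c'H^4}{\varepsilon^2\ln(H/\varepsilon)}.$$

*For a monotone target, it suffices that the guarantee hold from one initialization shared by all states, such as zero.*

Ordinary Q-learning matches this bound. Li et al. (2024, Theorem 2) consider rewards in $[0,1]$, any initialization in $[0,H]$, $\varepsilon\le1$, and suitable rescaled linear step-sizes. They prove that $\|Q(T)-Q^*\|_\infty\le\varepsilon$ with probability at least $1-p$ once

$$T\ge CH^4\varepsilon^{-2}(\ln T)^4\ln(|\mathcal S|MT/p).$$

In the setting of Corollary 1, no choice of $G$, $N$, $K$ and step-sizes improves on Q-learning by more than logarithmic factors.

Maxima, minima and averages are monotone and nonexpansive, and so are their compositions. Case (b) therefore applies to Maxmin, Ensemble and Averaged Q-learning, run as in (1). It also applies to the maximum over past iterates, which Lan et al. use to model Historical Best Q-learning. In each case $N$ and $K$ may grow arbitrarily with $H$ and $T$, and different estimators may use different step-sizes.

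## 6 Conclusion

The nonexpansiveness condition that guarantees convergence of Generalized Q-learning also limits its sample efficiency. A target satisfying it can resolve a small action gap only through old samples, and these carry old value estimates. For synchronous updates with fresh samples and sample-independent step-sizes, we showed that this costs a factor of $H$ on the class $\mathcal C_\sigma$. With shared step-sizes and the initializations of Theorem 2, it costs the same factor for bounded rewards. We do not know whether Theorem 2 holds for non-monotone targets started from zero, or how far the number of states can be reduced.

## References

O. Anschel, N. Baram, and N. Shimkin. Averaged-DQN: Variance reduction and stabilization for deep reinforcement learning. *ICML*, 2017.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

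S. Blumenthal and A. Cohen. Estimation of the larger of two normal means. *Journal of the American Statistical Association*, 1968.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

Y. Chen, Y. Chi, J. Fan, G. Li, Y. Wei, and Y. Yan. Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903, 2026.

V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

H. van Hasselt. Double Q-learning. *NeurIPS*, 2010.

M. Kearns and S. Singh. Finite-sample convergence rates for Q-learning and indirect algorithms. *NeurIPS*, 1999.

Q. Lan, Y. Pan, A. Fyshe, and M. White. Maxmin Q-learning: Controlling the estimation bias of Q-learning. *ICLR*, 2020.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

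G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 2024. arXiv:2102.06548.

R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I*. Springer, second edition, 2001.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.

S. Salgia and Y. Chi. The sample-communication complexity trade-off in federated Q-learning. *NeurIPS*, 2024.

M. J. Wainwright. Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697, 2019.

C. Watkins. *Learning from Delayed Rewards*. PhD thesis, University of Cambridge, 1989.

## A The Proof of Theorem 1

We begin with the coupling.

**Proof of Lemma 2.** Let $B$ be a standard Brownian motion independent of $\omega$. Put $X(\tau)=\omega\theta\tau+B(\tau)$, and let $(\mathcal G_\tau)$ be the filtration generated by $X$. Under drift $\pm\theta$, the path up to time $\tau$ has density $\exp(\pm\theta X(\tau)-\theta^2\tau/2)$ with respect to Wiener measure. By Bayes' rule, $E[\omega\mid\mathcal G_\tau]=\tanh(\theta X(\tau))$. Define

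$$\widetilde B(\tau)=X(\tau)-\theta\int_0^\tau\tanh(\theta X(r))\,dr
=B(\tau)+\theta\int_0^\tau\big(\omega-E[\omega\mid\mathcal G_r]\big)\,dr.$$

The first expression shows that $\widetilde B$ is continuous and adapted to $(\mathcal G_\tau)$. The second shows that its increments after time $\tau$ have mean zero given $\mathcal G_\tau$, and that its quadratic variation is $\tau$. By Lévy's characterization, $\widetilde B$ is a standard Brownian motion.

We number the samples of the two signed actions from newest to oldest. The pair $(a,u)$ receives the index $j=2(t-u)+1$ if $\chi_a=1$, and $j=2(t-u)+2$ if $\chi_a=-1$. Set

$$\xi'_{a,u}=\chi_a\big(X(j)-X(j-1)\big),\qquad \xi_{a,u}=\chi_a\big(\widetilde B(j)-\widetilde B(j-1)\big).$$

For $\chi_a=0$, let $\xi_{a,u}=\xi'_{a,u}$ be fresh standard normal variables. Properties (i) and (ii) follow.

For each $j$, we have $\Pr(\sup_{\tau\le j}|B(\tau)|>\sqrt{2jL})\le2e^{-L}$. Outside an event of probability at most $4te^{-L}$, none of these events occurs for $j\le2t$. Since $|\tanh z|\le\min\{1,|z|\}$, we then have

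$$|\xi'_{a,u}-\xi_{a,u}|\le\theta\min\big\{1,\ \theta^2j+\theta\sqrt{2jL}\big\}
\le\theta^2\sqrt j\,\big(1+\sqrt{2L}\big)\le2\theta^2\sqrt{jL}.$$

Here we used $\min\{1,\theta^2j\}\le\theta\sqrt j$ and $L\ge3$. Property (iii) follows from $j\le2(t-u+1)$. ∎

Both theorems use the following parameters, for suitable $\sigma$ and $L$:

$$n=\lfloor H/4\rfloor,\qquad\theta=\frac1{12}\sqrt{\frac n{LT}},\qquad\delta=\sigma\theta,\qquad\kappa=3\sigma\theta^2\sqrt L.\tag{3}$$

They satisfy

$$H/8\le n\le H/4,\qquad\gamma^{2n}\ge1-2n/H\ge\tfrac12,\qquad\kappa\sqrt{nT}=n\delta/4.\tag{4}$$

Primes denote quantities in $\mathcal M_1$. In both proofs we fix the random choices of the algorithm, identically in the two runs, and average over them at the end.

**Proof of Theorem 1.** Take $L=\ln(10HMT^2)$ and $W=5nM^2T^2$. Then $3\le L\le2\ln(HMT)$. The condition $T\ge\sigma^2H$ gives $\delta\le1$.

*The MDPs.* There are hubs $b_0,\dots,b_n$ and choice states $g_{h,w}$, for $1\le h\le n$ and $1\le w\le W$. Their total number is at most $(HMT)^2$.

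- The hub $b_0$ is absorbing, with reward zero.
- From $b_h$ with $h\ge1$, every action gives reward zero and leads to $g_{h,w}$, with $w$ uniform.
- From $g=g_{h,w}$, every action leads to $b_{h-1}$. Action $a$ has reward $\mathcal N(0,\sigma^2)$ in $\mathcal M_0$, and $\mathcal N(\chi_a\omega_g\delta,\sigma^2)$ in $\mathcal M_1$.

For now, the signs $\omega_g$ are independent and uniform. For every choice of signs, the choice states of a layer have the same optimal value, so both MDPs belong to $\mathcal C_\sigma$. Let $s=b_n$. Its optimal value is zero in $\mathcal M_0$, and in $\mathcal M_1$ it is

$$\delta\sum_{k=0}^{n-1}\gamma^{2k+1}\ge n\delta/2.\tag{5}$$

*The coupling.* Use the same sampled transitions in both runs. Each hub draws $MT$ successors. The probability that some $b_h$ with $h\ge1$ draws a successor twice is at most $n(MT)^2/(2W)=1/10$. If this happens, generate the signs and the rewards of the two runs independently.

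Otherwise each choice state $g$ is drawn at most once. If it is drawn at iteration $t_g+1$, then $V_g(t_g)$ is its only value that enters any target. For each drawn $g$ with $t_g\ge1$, apply Lemma 2 with $t=t_g$, independently across $g$. Use its sign as $\omega_g$, and use $\sigma\xi$ and $\sigma\xi'$ as the rewards at $g$ up to time $t_g$. Generate all remaining signs and rewards from their required conditional laws.

For every realization of the transitions, the rewards in $\mathcal M_0$ have the correct joint law, and so do the signs and rewards in $\mathcal M_1$. This is therefore a coupling of the two runs.

There are at most $nMT$ applications of Lemma 2. The probability that any of them fails is at most $4nMT^2e^{-L}\le1/10$. Hence, with probability at least $4/5$, no choice state is drawn twice and every drawn $g$ satisfies

$$|R'_{ga}(u)-R_{ga}(u)|\le\kappa\sqrt{t_g-u+1}\qquad\text{for all }a\text{ and }1\le u\le t_g.\tag{6}$$

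*Propagation.* On this event, we claim that

$$|V'_{b_h}(t)-V_{b_h}(t)|\le\kappa\sqrt{ht}\qquad\text{for }0\le h\le n,\quad0\le t\le T.\tag{7}$$

The two runs agree at $b_0$. Assume (7) for $h-1$, and let $g$ be a drawn state of layer $h$. By (6) and (2), its targets at any time $u\le t_g$ differ by at most

$$\kappa\sqrt{t_g-u+1}+\gamma\kappa\sqrt{(h-1)(u-1)}\le\kappa\sqrt{ht_g}.$$

Lemma 1 gives $|V'_g(t_g)-V_g(t_g)|\le\kappa\sqrt{ht_g}$. This also holds for $t_g=0$, since the initial values agree. The targets of $b_h$ at time $u$ therefore differ by at most $\kappa\sqrt{h(u-1)}$. A second use of Lemma 1 proves (7).

*The error.* By (4) and (7), $\widehat V'_s-\widehat V_s\le n\delta/4$ with probability at least $4/5$. In that case, by (5), either the first run overestimates by at least $n\delta/8$, or the second underestimates by at least $n\delta/8$. The probabilities of these two events thus sum to at least $4/5$.

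Average over the random choices of the algorithm, and then fix signs for which the sum is still at least $4/5$. Finally,

$$\frac{n\delta}8=\frac{\sigma n^{3/2}}{96\sqrt{LT}}\ge\frac{c\,\sigma H^{3/2}}{\sqrt{T\ln(HMT)}}.\qquad∎$$

**Proof of Proposition 1.** (i) Use one estimator, started from zero, and $J$ phases of $\ell$ iterations. The step-size at the $k$th iteration of a phase is $1/k$, and $V_s(t)=\max_aQ_{sa}(\ell\lfloor t/\ell\rfloor)$. Assumptions 1 and 2 hold, and each phase ends with $Q_{sa}$ equal to the average of its targets in that phase.

By the Gaussian tail bound, with probability at least $1-p$ all $|\mathcal S|MJ$ reward averages are within $\varepsilon/(2H)$ of their means. Let $e_j=\|Q(j\ell)-Q^*\|_\infty$. Since $V^*$ is constant on the successors of each pair, $e_j\le\gamma e_{j-1}+\varepsilon/(2H)$. As $e_0\le H$, we obtain $e_J\le\gamma^JH+\varepsilon/2\le\varepsilon$.

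(ii) Let $r$ be the mean reward, and let $\widehat r,\widehat P$ define the empirical MDP. We have $\widehat Q=\widehat r+\gamma\widehat P\widehat V$ and, on $\mathcal C_\sigma$, also $Q^*=r+\gamma\widehat PV^*$. Hence $\|\widehat Q-Q^*\|_\infty\le H\|\widehat r-r\|_\infty$, and the Gaussian tail bound completes the proof. ∎

## B The Lower Bound Proof for Bounded Rewards

A hub would erase the position of the random walk, so we cannot use hubs here. We instead compare the empirical distributions of the estimates over many copies of each state. Small errors in these distributions could be multiplied from layer to layer. We prevent this with occasional exits to a uniformly chosen absorbing state, which turn an error in probability into a small error in value (Lemma 5).

### B.1 The Two MDPs

Use the parameters (3) with $\sigma=\sqrt H/4$ and $L=10\ln T$. Define

$$m=2\lceil50H/\delta\rceil,\quad\Delta=\frac Hm,\quad\beta=4Te^{-L},\quad\zeta=\frac1{4H(m+1)},\quad W=\big\lceil\zeta^{-2}\ln\big(80n(m+1)T\big)\big\rceil.$$

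From (4) and $T\ge H^2\ge64$, we have

$$\frac{H}{136\sqrt{LT}}\le\delta\le1,\qquad\Delta\le\frac{\delta}{100},\qquad m+1\le14000\sqrt{LT}.\tag{8}$$

Thus $2H(m+1)\le10^5\,T^{3/2}$. Since $\beta=4T^{-9}$, it follows that

$$\beta\le\frac1{10},\qquad\beta+2\zeta\le\frac{1-\gamma}{m+1}.\tag{9}$$

Let $\mathcal X=\{0,\Delta,2\Delta,\dots,H\}$, which contains $H/2$. Let $\rho:\mathbb R\to\mathcal X$ clip its argument to $[0,H]$ and then round it down to the grid. This map is nondecreasing, and $|\rho(y)-\rho(y')|\le|y-y'|+\Delta$.

For each $x\in\mathcal X$ there is an absorbing state $z_x$ with reward $x/H$ under every action. Its true value is $x$. The other states are the tuples $(h,x,\omega,w)$, with layer $1\le h\le n$, position $x\in\mathcal X$, sign $\omega=\pm1$ and copy index $1\le w\le W$. Their rewards are zero. In $\mathcal M_1$, action $a$ at $(h,x,\omega,w)$ has the following effect.

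- With probability $1-\gamma$, it leads to $z_U$, where $U$ is uniform on $\mathcal X$.
- With probability $\gamma$, it leads to layer $h-1$ at position $\rho\big(x+\sigma(\chi_a\omega\theta+Z)\big)$, where $Z\sim\mathcal N(0,1)$. The new sign and copy index are independent and uniform.

We identify $(0,x,\omega,w)$ with $z_x$. The MDP $\mathcal M_0$ is the same with the term $\chi_a\omega\theta$ removed, so all its actions are tied. The number of states is

$$(m+1)(1+2nW)=O\big(H^3T^{3/2}(\ln T)^{5/2}\big)\le CT^4.$$

### B.2 Key Lemmas and the Proofs

Changing $\omega$ only exchanges two actions, so the optimal values do not depend on $\omega$ or $w$. Let $V_0^*$ and $V_1^*$ be the optimal values of $(n,H/2,\omega,w)$ in the two MDPs.

**Lemma 3.** $V^*_1-V^*_0\ge0.37\,n\delta$.

**Proof.** Every policy is optimal in $\mathcal M_0$. In $\mathcal M_1$, consider the policy that takes the action with $\chi_a=\omega$. Exits to $z_U$ contribute equally to the two values. In the absence of exits, we can couple the positions by $x_0=x_0'=H/2$ and

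$$x_k=\rho(x_{k-1}+\sigma Z_k),\qquad x'_k=\rho(x'_{k-1}+\delta+\sigma Z_k).$$

The probability of no exit is $\gamma^n$, and the discount contributes another $\gamma^n$. Hence $V^*_1-V^*_0\ge\gamma^{2n}E[x'_n-x_n]$. Since $\rho$ is nondecreasing, $x'_n\ge x_n$ always holds.

We have $n\sigma^2\le H^2/64$. By Kolmogorov's inequality, with probability at least $3/4$ all sums $\sigma(Z_1+\dots+Z_k)$ with $k\le n$ lie in $[-H/4,H/4]$. On this event neither walk is clipped, because $n\Delta\le n\delta\le H/4$. Each rounding lowers a position by at most $\Delta$, so $x'_n-x_n\ge n(\delta-\Delta)$. Therefore

$$V^*_1-V^*_0\ge\tfrac12\cdot\tfrac34\cdot0.99\,n\delta\ge0.37\,n\delta.\qquad∎$$

The estimates at absorbing states are deterministic and are the same in both MDPs. Write $v_t(x)=V_{z_x}(t)$. The next lemma is the only step where cases (a) and (b) differ.

**Lemma 4.** *For $0\le t<T$, the function $v_t$ is nondecreasing and $1$-Lipschitz on $\mathcal X$. In both runs, every state $s$ satisfies $v_t(0)\le V_s(t)\le v_t(H)$.*

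**Proof.** In case (a), Assumption 1(i) and the identity $x/H+\gamma x=x$ give $v_t(x)=x$ by induction. Comparing with the constant array $H/2$ in Assumption 1 shows that $G_t$ maps arrays with entries in $[0,H]$ into $[0,H]$. All initial values lie in $[0,H]$ and all rewards lie in $[0,1]$. By induction, all targets and estimates remain in $[0,H]$.

In case (b), all states share the same nondecreasing, nonexpansive function $\Phi_t$ of Lemma 1. At $t=0$ all values are equal. Assume the claims at all times before $t$. For $x\le y$ and $u\le t$, the targets at $z_y$ exceed those at $z_x$ by

$$(y-x)/H+\gamma\big(v_{u-1}(y)-v_{u-1}(x)\big)\in[0,\,y-x].$$

Moreover, every target at time $u$ lies between $\gamma v_{u-1}(0)$ and $1+\gamma v_{u-1}(H)$, which are the targets at $z_0$ and $z_H$. Applying $\Phi_t$ proves the claims at time $t$. ∎

For a probability measure $\mu$ on $\mathbb R$, let $F_\mu$ be its distribution function. For finitely supported $\mu$ and $\mu'$, let $d_\infty(\mu,\mu')$ be the least $d$ for which they can be coupled to differ by at most $d$ almost surely. Let $\lambda_t$ be the law of $v_t(U)$, with $U$ uniform on $\mathcal X$.

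**Lemma 5.** *Let $t<T$ and $d\ge0$, and let $\mu,\mu'$ be finitely supported in $[v_t(0),v_t(H)]$. Suppose that*

$$F_\mu(z)\le F_{\mu'}(z+d)+\frac{1-\gamma}{m+1}\qquad\text{for all }z,$$

*and that the same holds with $\mu$ and $\mu'$ exchanged. Then $\nu=\gamma\mu+(1-\gamma)\lambda_t$ and $\nu'=\gamma\mu'+(1-\gamma)\lambda_t$ satisfy $d_\infty(\nu,\nu')\le d+\Delta$.*

**Proof.** We show that $F_\nu(z)\le F_{\nu'}(z+d+\Delta)$ for all $z$. If $z<v_t(0)$, the left side is zero. If $z\ge v_t(H)$, the right side is one.

Otherwise, let $x$ be the first grid point with $v_t(x)>z$. By Lemma 4, $v_t(x)\le z+\Delta$. Hence $F_{\lambda_t}(z+\Delta)\ge F_{\lambda_t}(z)+1/(m+1)$, and

$$F_{\nu'}(z+d+\Delta)\ge\gamma\Big(F_\mu(z)-\frac{1-\gamma}{m+1}\Big)+(1-\gamma)\Big(F_{\lambda_t}(z)+\frac1{m+1}\Big)\ge F_\nu(z).$$

The same inequality holds with $\nu$ and $\nu'$ exchanged. Their quantile functions therefore differ by at most $d+\Delta$, and the quantile coupling proves the claim. ∎

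Now run the algorithm on the two MDPs with independent samples. Let $\mathcal F_h$ be the $\sigma$-field generated by all samples in layers $1,\dots,h$ of both runs. For the run on $\mathcal M_0$, define the following measures.

- $\mu_{h,x,t}$ is the empirical distribution of $V_{(h,x,\omega,w)}(t)$ over the $2W$ pairs $(\omega,w)$. For $h=0$, it is the point mass at $v_t(x)$.
- For $t<T$, $\nu_{h,x,t}=\gamma\mu_{h,x,t}+(1-\gamma)\lambda_t$.
- For $h\ge1$, $\bar\mu_{h,x,t}$ is the conditional law of $V_{(h,x,\omega,1)}(t)$ given $\mathcal F_{h-1}$, averaged over $\omega=\pm1$.

Define the primed versions for $\mathcal M_1$ in the same way. All of these measures are finitely supported. Transitions never lead to a higher layer, so $\nu_{h,x,t}$ and $\nu'_{h,x,t}$ are $\mathcal F_h$-measurable. Our induction hypothesis is

$$d_\infty(\nu_{h,x,t},\nu'_{h,y,t})\le|x-y|+\kappa\sqrt{ht}+2h\Delta\qquad\text{for all }x,y\in\mathcal X,\ 0\le t<T.\tag{$I_h$}$$

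**Lemma 6.** *Let $1\le h\le n$, and fix a realization of the samples in layers below $h$ for which $(I_{h-1})$ holds. For all $x,y\in\mathcal X$ and $0\le t\le T$, the laws $\bar\mu_{h,x,t}$ and $\bar\mu'_{h,y,t}$ can be coupled so that, with probability at least $1-\beta$, the two values differ by at most*

$$|x-y|+\kappa\sqrt{ht}+(2h-1)\Delta.$$

**Proof.** All non-absorbing states share the same function $\Phi_t$ of Lemma 1. For $t=0$ the two laws are the same point mass. For $t\ge1$, take $(\omega,\xi,\xi')$ from Lemma 2, and put

$$x_{a,u}=\rho(x+\sigma\xi_{a,u}),\qquad y_{a,u}=\rho(y+\sigma\xi'_{a,u}).$$

Given $(\omega,\xi,\xi')$, draw pairs $(A_{a,u},A'_{a,u})$ independently across $(a,u)$. Each pair is drawn from a $d_\infty$-optimal coupling of $\nu_{h-1,x_{a,u},u-1}$ and $\nu'_{h-1,y_{a,u},u-1}$.

By the definition of the transitions, $(\gamma A_{a,u})$ has the conditional law of the targets at $(h,x,\omega,1)$ in $\mathcal M_0$, for either sign. Likewise, $(\gamma A'_{a,u})$ has the conditional law of the targets at $(h,y,\omega,1)$ in $\mathcal M_1$, averaged over the sign. Applying $\Phi_t$ to the two arrays therefore gives a coupling of the required laws.

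With probability at least $1-\beta$, Lemma 2 gives

$$|x_{a,u}-y_{a,u}|\le|x-y|+\kappa\sqrt{t-u+1}+\Delta\qquad\text{for all }a,u.$$

By $(I_{h-1})$ and (2), we then have

$$
\begin{aligned}
|A_{a,u}-A'_{a,u}|&\le|x-y|+\kappa\sqrt{t-u+1}+\kappa\sqrt{(h-1)(u-1)}+(2h-1)\Delta\\
&\le|x-y|+\kappa\sqrt{ht}+(2h-1)\Delta.
\end{aligned}
$$

The claim follows because $\Phi_t$ is nonexpansive. ∎

### B.3 Proof of Theorem 2

*Concentration.* We use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990): the empirical distribution function of $W$ independent, identically distributed real variables is uniformly within $\zeta$ of the true one, except with probability at most $2e^{-2W\zeta^2}$.

Given $\mathcal F_{h-1}$, the values $V_{(h,x,\omega,w)}(t)$ for $w=1,\dots,W$ are independent and identically distributed. Apply the inequality to each run, sign, layer $1\le h<n$, position, and time $t<T$. Averaging over the two signs gives an event $\mathcal E\in\mathcal F_{n-1}$ with

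$$\Pr(\mathcal E)\ge1-8n(m+1)Te^{-2W\zeta^2}\ge\frac9{10},$$

on which both runs satisfy

$$\|F_{\mu_{h,x,t}}-F_{\bar\mu_{h,x,t}}\|_\infty\le\zeta\qquad\text{for all }1\le h<n,\ x\in\mathcal X,\ 0\le t<T.\tag{10}$$

*Induction.* We show that $(I_h)$ holds on $\mathcal E$ for all $h<n$. The case $h=0$ follows from $|v_t(x)-v_t(y)|\le|x-y|$.

Assume $(I_{h-1})$, fix $x,y$ and $t<T$, and let $d$ be the bound in Lemma 6. That lemma gives $F_{\bar\mu_{h,x,t}}(z)\le F_{\bar\mu'_{h,y,t}}(z+d)+\beta$ for all $z$. By (10),

$$F_{\mu_{h,x,t}}(z)\le F_{\mu'_{h,y,t}}(z+d)+\beta+2\zeta,$$

and the same holds with the two measures exchanged. By (9) and Lemma 4, the hypotheses of Lemma 5 are satisfied, and its conclusion is $(I_h)$. This step uses only distribution functions, so the couplings for different $(x,y,t)$ need not be compatible.

*The error.* On $\mathcal E$, apply Lemma 6 with $h=n$, $x=y=H/2$ and $t=T$. With probability at least $1-\beta$, the coupled outputs differ by at most

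$$\kappa\sqrt{nT}+2n\Delta\le0.27\,n\delta.$$

Let $e_T=n\delta/20$. If the first output is below $V^*_0+e_T$ and the second is above $V^*_1-e_T$, then by Lemma 3 they differ by more than $0.27\,n\delta$. Hence, on $\mathcal E$,

$$\bar\mu_{n,H/2,T}\big([V^*_0+e_T,\infty)\big)+\bar\mu'_{n,H/2,T}\big((-\infty,V^*_1-e_T]\big)\ge1-\beta\ge\frac9{10}.$$

Take expectations, including over the random choices of the algorithm. The sum of the two error probabilities at $s=(n,H/2,\omega,1)$, averaged over $\omega$, is at least $0.81$. It is therefore at least $4/5$ for one of the two signs. By (4) and (8), $e_T\ge cH^2/\sqrt{T\ln T}$. ∎

**Proof of Corollary 1.** We may assume that $c\le1$ in Theorem 2. Let

$$T_0=\left\lfloor\frac{c^2H^4}{4\varepsilon^2\ln(H/\varepsilon)}\right\rfloor.$$

When $H/\varepsilon$ exceeds a universal constant, $H^2\le T_0\le(H/\varepsilon)^4$. Hence $\varepsilon_{T_0}\ge\varepsilon$, and the MDPs of Theorem 2 for $T_0$ iterations have at most $C(H/\varepsilon)^{16}$ states.

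Suppose that $T\le T_0$. Extend the run to $T_0$ iterations with zero step-sizes, keeping its output. Initialize as in case (a), or as in case (b) for the statement about monotone targets. By Theorem 2, on one of the two MDPs the error is at least $\varepsilon$ with probability at least $2/5$. This contradicts the assumed guarantee, so $T>T_0$. ∎
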